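# On optimizing the sum of several generalized Rayleigh quotients or trace ratios: an eigenvalue bound for the optimality gap

Claude

*Autonomous unpublished manuscript*

**Abstract** Given Hermitian matrices $B_1,\dots,B_m$ and positive definite matrices $W_1,\dots,W_m$, real or complex, we consider maximizing $\sum_i \mathrm{tr}(B_iP)/\mathrm{tr}(W_iP)$ over the orthogonal projectors $P$ of rank $p$. For two real terms and $p=1$, Zhang proved that a global maximizer is a dominant eigenvector of an associated nonlinear eigenvalue problem. We strengthen this theorem to an inequality that holds at every feasible point, for all $m$ and $p$. Let $r$ be the dimension of the real span of the $W_i$, and let $d=1$ in the real case and $d=2$ in the complex case. If $dk\ge r-1$, then the $k$th largest difference between a Ritz value outside the range of $P$ and a Ritz value inside it is at most an explicit multiple of the square root of the optimality gap. The multiple does not involve the matrix size. The condition on $k$ and the exponent $1/2$ cannot be improved in general, and the dependence on conditioning and on $p$ is optimal up to an absolute constant. We deduce exactly which eigenvalue positions can occur at a global maximizer of an $m$-term problem. We also prove that, for fixed denominators, dominance holds for all numerators if and only if $r\le d+1$.

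**Keywords** Generalized Rayleigh quotient · trace ratio · nonlinear eigenvalue problem · global optimality condition · degree modulo two

**Mathematics Subject Classification** 90C26 · 90C32 · 15A42 · 65H17

## 1 Introduction

Given Hermitian matrices $B_i,W_i\in\mathbb F^{n\times n}$ $(i=1,\dots,m)$ with every $W_i$ positive definite, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, we study the problem

$$f^*:=\max_{P\in\mathscr M}f(P),\qquad f(P):=\sum_{i=1}^m\phi_i(P),\qquad \phi_i(P):=\frac{\mathrm{tr}(B_iP)}{\mathrm{tr}(W_iP)}.\tag{1.1}$$

Here $\mathscr M$ is the set of orthogonal projectors of rank $p$, with $1\le p<n$. For $p=1$ we have $P=\mathbf x\mathbf x^{H}$, and $f$ is a sum of generalized Rayleigh quotients on the unit sphere. The critical points of $f$ are the projectors that commute with

$$E(P):=\sum_{i=1}^m\frac{B_i-\phi_i(P)W_i}{\mathrm{tr}(W_iP)}.\tag{1.2}$$

An eigenvalue method for (1.1) therefore has to know which eigenvalues of $E(P)$ belong to a solution.

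Zhang [15, Theorem 3.5] settled this for $\mathbf x^\top D\mathbf x+\mathbf x^\top B\mathbf x/\mathbf x^\top W\mathbf x$: a global maximizer belongs to the largest eigenvalue. (The matrix in [15] differs from (1.2) by a positive factor and a shift.) This *dominance* property underlies the self-consistent-field iteration of [16]. Zhang and Li [18] extended it to two terms and arbitrary $p$, and Lu, Prajapati, Sharma and Bora [8] treated two complex quotients through the joint numerical range. Zhang and Chang [17] used the S-lemma for two and three quotients and for certain longer sums, and observed that an arbitrary number of terms is a nontrivial matter. Global algorithms for two quotients are given in [10,12], and perturbation bounds for the nonlinear eigenvalue problem in [3].

Two questions arise. What replaces dominance for an arbitrary number of terms? And what can be said at a point that is only nearly optimal, and perhaps not critical? The following example shows that dominance for (1.2) needs additional hypotheses already for three real quotients.

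*Example 1.1* For $\mathbf x=[a,b]^\top$, let

$$f=\frac{-2b^2-3ab}{a^2+b^2}+\frac{3b^2}{a^2+2b^2}+\frac{3ab}{a^2+ab+b^2}.$$

On the unit circle,

$$f=b^2\Big(1-\frac{3b^2}{1+b^2}-\frac{3a^2}{1+ab}\Big)\le-\frac{b^2}{2}.$$

Thus $[\pm1,0]^\top$ are the only global maximizers. At these points $E=\mathrm{diag}\{0,1\}$, so they belong to the smallest eigenvalue.

To describe our answer, let $\alpha_1\ge\dots\ge\alpha_p$ and $\beta_1\ge\dots\ge\beta_{n-p}$ be the eigenvalues of the compressions of $E(P)$ to the range and the kernel of $P$, respectively. Arrange the differences $\beta_j-\alpha_i$ as

$$\gamma_1(P)\ge\gamma_2(P)\ge\dots\ge\gamma_{p(n-p)}(P).$$

The *pattern* of $P$ is the nondecreasing sequence $\nu=(\nu_1,\dots,\nu_p)$ with $\nu_i:=\#\{j:\beta_j>\alpha_i\}$. Its sum $|\nu|$ is the number of positive $\gamma_k(P)$. At a critical point, $\alpha_i$ is the $(i+\nu_i)$th largest eigenvalue of $E(P)$, and dominance means $\nu=0$. Put

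$$d:=\dim_{\mathbb R}\mathbb F,\qquad r:=\dim\mathrm{span}_{\mathbb R}\{W_1,\dots,W_m\},\qquad \kappa:=\max_i\frac{\lambda_1(W_i)}{\lambda_n(W_i)},\qquad\chi:=\frac\kappa p,$$

$$s_i:=\lambda_1(W_i^{-1}B_i)-\lambda_n(W_i^{-1}B_i),\qquad s:=s_1+\dots+s_m.$$

Our main result (Theorem 3.2) is that, for **every** $P\in\mathscr M$ and every $1\le k\le p(n-p)$ with $dk\ge r-1$,

$$\gamma_k(P)\le300\sqrt{\chi(1+\chi)\,s\,\big(f^*-f(P)\big)}.\tag{1.3}$$

No spectral gap or nondegeneracy is assumed. Zhang's theorem is the case $d=p=k=1$, $m=2$, $f(P)=f^*$. For $p=1$ we also obtain, under the same condition $dk\ge r-1$,

$$\lambda_k(E(P))\le2\kappa\sqrt{s\,(f^*-f(P))}.$$

To our knowledge, these inequalities are new even for the two-term problem of [15].

We complement (1.3) with two converses. A nonzero pattern occurs at a global maximizer of some $m$-term problem exactly when $d|\nu|\le m-2$, whereas it occurs at a local maximizer exactly when $d|\nu|\le m-1$. Moreover, for any fixed denominators and any $p$, dominance holds for all numerators exactly when $r\le d+1$.

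The difference of one between the local and global conditions has a well-known relative. At a global minimizer of a quadratic function under two quadratic constraints, and under suitable regularity, the Hessian of the Lagrangian has at most one negative eigenvalue; see Yuan [14] and Peng and Yuan [11]. Our proof combines a parity argument on a family of subspaces with an estimate for functions of one variable.

The paper is arranged as follows. Section 2 gives an application. Section 3 contains the local conditions, the proof of (1.3) and a starting point strategy. Section 4 proves the converses and the optimality of (1.3), and section 5 concludes.

**Notation.** Vectors are bold, $A^H$ is the conjugate transpose, and $\mathscr R(A)$ and $\mathrm{Ker}(A)$ are the range and the kernel. The real vector space of Hermitian matrices in $\mathbb F^{n\times n}$ is $\mathbb H_n$; note that $\dim\mathbb H_2=d+2$. Real eigenvalues are ordered as $\lambda_1(A)\ge\dots\ge\lambda_n(A)$. We write $\preceq$ for the semidefinite order and $P_{\mathscr V}$ for the orthogonal projector onto a subspace $\mathscr V$.

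## 2 An application: total least squares with several data sources

In the errors-in-variables model discussed by Friml and Václavek [5], a source with Gram matrix $G_i$ and noise covariance $\Sigma_i\succ0$ contributes the factor

$$\exp\Big(-\frac12\,\frac{\mathbf x^\top G_i\mathbf x}{\mathbf x^\top\Sigma_i\mathbf x}\Big)$$

to the likelihood of the parameter direction $\mathbf x$. They reduce the case of two sources to the problem of [15]. For $m$ independent sources, the log-likelihood is (1.1) with $p=1$, $B_i=-G_i/2$ and $W_i=\Sigma_i$.

Here $r$ may be much smaller than $m$. If each source has one noise level for its inputs and another for its output, then $\Sigma_i=\mathrm{diag}\{a_iI_{n-1},b_i\}$ and $r\le2$. Dominance then holds for any number of sources. With three linearly independent covariances, Theorem 4.2 shows that dominance can no longer be guaranteed without information on the numerators.

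## 3 Characterization of the solution

Fix $P\in\mathscr M$, write $E=E(P)$, and define

$$N_i:=\frac{W_i}{\mathrm{tr}(W_iP)},\qquad E_i:=\frac{B_i-\phi_i(P)W_i}{\mathrm{tr}(W_iP)}.$$

Since $\phi_i(P)$ lies between the extreme eigenvalues of $W_i^{-1}B_i$, we have

$$\mathrm{tr}(N_iP)=1,\quad \mathrm{tr}(E_iP)=0,\quad 0\prec N_i\preceq\chi I,\quad -s_iN_i\preceq E_i\preceq s_iN_i,\quad\|E\|_2\le s\chi.\tag{3.1}$$

For $Q\in\mathscr M$, let

$$\omega_i(Q):=\mathrm{tr}(N_iQ)\in[\kappa^{-1},\kappa],\qquad c_i(Q):=\omega_i(Q)-\omega_1(Q),$$

$$\delta(Q):=\|(I-P)Q\|_F=\|Q-P\|_F/\sqrt2.$$

The matrices $N_i-N_1$ lie in the hyperplane of $\mathrm{span}_{\mathbb R}\{W_i\}$ on which $\mathrm{tr}(\,\cdot\,P)$ vanishes. Hence $\mathbf c:=(c_1,\dots,c_m)$ takes its values in a subspace of dimension at most $r-1$, and $\mathbf c(P)=\mathbf 0$.

### 3.1 Optimality conditions for the local solution

We begin with a counterpart of [15, Lemma 3.1].

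**Lemma 3.1** *For all $Q\in\mathscr M$,*

$$\omega_1(Q)\big(f(Q)-f(P)\big)=\mathrm{tr}(EQ)-R(Q),\qquad R(Q):=\sum_{i=1}^m\frac{\mathrm{tr}(E_iQ)\,c_i(Q)}{\omega_i(Q)}.\tag{3.2}$$

*Moreover, $|R(Q)|\le K\delta(Q)\|\mathbf c(Q)\|_2$ for a constant $K$ independent of $Q$.*

*Proof* We have $\phi_i(Q)-\phi_i(P)=\mathrm{tr}(E_iQ)/\omega_i(Q)$ and $\omega_1/\omega_i=1-c_i/\omega_i$. This gives (3.2). The bound follows from $\mathrm{tr}(E_iQ)=\mathrm{tr}(E_i(Q-P))$ and $\omega_i\ge\kappa^{-1}$. ∎

We shall use (3.2) along the following curves. Write $P=XX^H$ with $X^HX=I_p$. A *direction* is a matrix $Y\in\mathbb F^{n\times p}$ with $X^HY=0$ and $\|Y\|_F=1$. For real $\theta$ with $\theta^2Y^HY\preceq I_p$, and in particular for $|\theta|\le1$, put

$$S_\theta:=(I_p-\theta^2Y^HY)^{1/2},\qquad Z_\theta:=XS_\theta+\theta Y,\qquad Q_Y(\theta):=Z_\theta Z_\theta^H\in\mathscr M.$$

Every $Q\ne P$ equals $Q_Y(t)$ for some $Y$, with $t=\delta(Q)$. Indeed, by the polar decomposition, $\mathscr R(Q)$ has an orthonormal basis $Z$ with $X^HZ\succeq0$, and we take $Y=(I-P)Z/t$. For $A\in\mathbb H_n$, expansion gives

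$$\mathrm{tr}(AQ_Y(\theta))=\mathrm{tr}(AP)+\theta\,\ell_A(\theta)+\theta^2q_A,\tag{3.3}$$

where, with the dependence on $Y$ suppressed,

$$\ell_A(\theta):=\mathrm{tr}\big((X^HAY+Y^HAX)S_\theta\big),\qquad q_A:=\mathrm{tr}(Y^HAY)-\mathrm{tr}(X^HAX\,Y^HY).$$

If $A$ commutes with $P$, then $\ell_A\equiv0$.

Suppose that the columns $\mathbf x_i$ of $X$ and an orthonormal basis $\{\mathbf y_j\}$ of $\mathrm{Ker}(P)$ diagonalize the two compressions of $A$. If the $i$th column of $Y$ is $\sum_j\xi_{ji}\mathbf y_j$, then

$$q_A=\sum_{i,j}(\mathbf y_j^HA\mathbf y_j-\mathbf x_i^HA\mathbf x_i)\,|\xi_{ji}|^2.\tag{3.4}$$

In this section we choose these bases for $A=E$, with $\mathbf x_i^HE\mathbf x_i=\alpha_i$ and $\mathbf y_j^HE\mathbf y_j=\beta_j$. The next theorem extends [15, Theorems 3.1 and 3.3] by the usual second-order argument.

**Theorem 3.1** *A point $P$ is critical if and only if it commutes with $E(P)$. The pattern of a local maximizer satisfies $d|\nu|\le r-1$.*

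*Proof* Along $Q_Y(\theta)$ we have $R=O(\theta^2)$. So the derivative of $f$ at $\theta=0$ is $\ell_E(0)=2\,\mathrm{Re}\,\mathrm{tr}(Y^HEX)$. It vanishes for all directions exactly when $(I-P)EP=0$.

Let $P$ be critical with $d|\nu|>r-1$. The matrices $Y$ with $X^HY=0$ and $\xi_{ji}=0$ for $j>\nu_i$ form a real space of dimension $d|\nu|$. This space contains a direction with $\ell_{N_i-N_1}(0)=0$ for all $i$. For that direction $R=O(|\theta|^3)$, while $q_E>0$ by (3.4). By (3.2), $P$ is not a local maximizer. ∎

### 3.2 Optimality condition for the global solution

We need three lemmas. The first rests on the following standard fact [9, §4]. For a smooth map from a compact manifold without boundary to a connected manifold of the same dimension, the number of preimages of a regular value is constant modulo two.

**Lemma 3.2** *Let $\mathscr Z$ be a compact smooth submanifold, without boundary, of a Euclidean space. Let $g:\mathscr Z\to\mathbb R^N$ be smooth with $g(z_0)=0$. If $\dim\mathscr Z\ge\max\{N,1\}$, then*

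$$\inf_{z\ne z_0}\frac{\|g(z)\|}{\|z-z_0\|}=0.$$

*Proof* Appending zero components, we may assume $N=\dim\mathscr Z$. If the infimum is positive, then $z_0$ is the only zero of $g$ and the differential at $z_0$ is injective. Thus $0$ is a regular value with one preimage. But any point outside the compact set $g(\mathscr Z)$ is a regular value with no preimage, a contradiction. ∎

We apply this to a family of subspaces of the kind used in Wielandt's minimax principle [13]. Its parametrization is a standard resolution of a Schubert variety, as in [6].

**Lemma 3.3** *Let $1\le k\le p(n-p)$ and $dk\ge r-1$. For every $\zeta>0$ there is a point $Q=Q_Y(t)$ with $t>0$ such that*

$$\|\mathbf c(Q)\|_2\le\zeta t\qquad\text{and}\qquad q_E\ge\gamma_k(P).$$

*Proof* Select $k$ pairs $(i,j)$ with the largest values of $\beta_j-\alpha_i$, breaking ties in favor of smaller $j-i$. If $(i,j)$ is selected, then so are $(i,j-1)$ and $(i+1,j)$, whenever these exist. The selected set is therefore $\{(i,j):j\le\mu_i\}$, where $0\le\mu_1\le\dots\le\mu_p$ and $\sum_i\mu_i=k$. The spaces

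$$\mathscr F_i:=\mathrm{span}\{\mathbf x_1,\dots,\mathbf x_i,\mathbf y_1,\dots,\mathbf y_{\mu_i}\}$$

are nested. Let $\mathscr Z\subset\mathbb H_n^p$ consist of the tuples $L=(\mathbf z_1\mathbf z_1^H,\dots,\mathbf z_p\mathbf z_p^H)$ with orthonormal vectors $\mathbf z_i\in\mathscr F_i$.

Once the first $i-1$ lines are chosen, the $i$th is an arbitrary line in their orthogonal complement within $\mathscr F_i$. This complement has dimension $\mu_i+1$ and depends smoothly on the earlier lines. Hence $\mathscr Z$ is an iterated bundle of projective spaces, and so a compact smooth manifold without boundary of dimension $dk$. Put

$$\pi(L):=\sum_i\mathbf z_i\mathbf z_i^H\in\mathscr M,\qquad L^0:=(\mathbf x_1\mathbf x_1^H,\dots,\mathbf x_p\mathbf x_p^H),$$

so that $\pi(L^0)=P$.

We first compare distances. Let $t=\delta(\pi(L))$, so that $t^2=\sum_i\|(I-P)\mathbf z_i\|_2^2$, and let $u_i=1-|\mathbf x_i^H\mathbf z_i|^2$. Bessel's inequality gives $|\mathbf x_j^H\mathbf z_i|^2\le u_j$ for $j\ne i$. Since $\mathbf z_i\in\mathscr F_i$,

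$$u_i=\|(I-P)\mathbf z_i\|_2^2+\sum_{j<i}|\mathbf x_j^H\mathbf z_i|^2\le t^2+\sum_{j<i}u_j.$$

Thus $u_i\le2^{i-1}t^2$, and $\|L-L^0\|^2=2\sum_iu_i\le2^{p+1}t^2$. Lemma 3.2, applied to $\mathbf c\circ\pi$, now yields $Q=\pi(L)$ with $t>0$ and $\|\mathbf c(Q)\|_2\le\zeta t$. Write $Q=Q_Y(t)$.

Let $E_0:=PEP+(I-P)E(I-P)$. By the choice of $\mathscr F_i$,

$$\mathbf z_i^HE_0\mathbf z_i\ge\alpha_i\|P\mathbf z_i\|_2^2+(\alpha_i+\gamma_k)\|(I-P)\mathbf z_i\|_2^2.$$

Summing and using $\sum_i\alpha_i=\mathrm{tr}(EP)=0$, we obtain $\mathrm{tr}(E_0Q)\ge\gamma_kt^2$. By (3.3), the left side equals $t^2q_E$. ∎

The point supplied by Lemma 3.3 may be arbitrarily close to $P$, so comparing $f(Q)$ with $f(P)$ gives no uniform gain. The next lemma deals with this by moving to one of two other points on the same curve.

**Lemma 3.4** *Let $\rho,\Lambda>0$. Let $h$ be holomorphic near the disc $|\theta|\le\rho$, real for real $\theta$, and bounded by $\Lambda$ in modulus on the disc. Suppose that $a\in\mathbb R$, $0\le\varepsilon_0\le\Lambda\rho^2$, and*

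$$a\theta+\theta^2h(\theta)\le\varepsilon_0\qquad(-\rho\le\theta\le\rho).$$

*Then $|a|\le2\sqrt{\Lambda\varepsilon_0}$, and $h(t)\le\frac8\rho\sqrt{\Lambda\varepsilon_0/3}$ for $0\le t\le\rho/4$.*

*Proof* For $0<\theta\le\rho$ we have $|a|\le\varepsilon_0/\theta+\Lambda\theta$. Taking the infimum gives the first claim.

For the second, assume $h(t)>0$ and set $\sigma:=h(t)\rho^2/(16\Lambda)\le\rho^2/16$. The two roots of $\theta(\theta-t)=\sigma$ have opposite signs and modulus at most $t+\sqrt\sigma\le\rho/2$. Cauchy's estimate gives $|h''|\le8\Lambda/\rho^2$ on $[-\rho/2,\rho/2]$. At either root, therefore,

$$\begin{aligned}\varepsilon_0&\ge a\theta+\theta^2\Big(h(t)+h'(t)(\theta-t)-\frac{4\Lambda}{\rho^2}(\theta-t)^2\Big)\\&=\big(a+th(t)+\sigma h'(t)\big)\theta+\sigma h(t)-\frac{4\Lambda\sigma^2}{\rho^2}.\end{aligned}$$

At one of the roots the first term is nonnegative. Hence $\varepsilon_0\ge\frac34\sigma h(t)=3h(t)^2\rho^2/(64\Lambda)$. ∎

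**Theorem 3.2** *Let $1\le k\le p(n-p)$ and $dk\ge r-1$. Then every $P\in\mathscr M$ satisfies*

$$\gamma_k(P)\le300\sqrt{\chi(1+\chi)\,s\,\big(f^*-f(P)\big)}.$$

*Proof* Put $\varepsilon:=f^*-f(P)$ and $\Gamma:=\sqrt{\chi(1+\chi)s\varepsilon}$. If $(1+\chi)\varepsilon\ge10^{-4}s\chi$, then $\gamma_k\le2\|E\|_2\le2s\chi\le200\Gamma$. We may thus assume

$$(1+\chi)\varepsilon<10^{-4}s\chi,\qquad\text{and hence}\qquad(1+\chi)\varepsilon\le\Gamma/100.\tag{3.5}$$

Set $\rho:=1/(5\sqrt{1+\chi})$ and $\eta:=\|(I-P)EX\|_F$.

*Step 1: estimates along an arbitrary direction $Y$.* Using the principal square root in $S_\theta$, extend the right side of (3.3) holomorphically to $|\theta|<1$. For $|\theta|\le\rho\le1/5$,

$$\|S_\theta\|_2\le1.02,\qquad\|S_\theta-I_p\|_F\le|\theta|^2.$$

The second bound uses $|\sqrt{1-z}-1|\le|z|$ and $\|Y^HY\|_F\le1$.

If $-N_i\preceq A\preceq N_i$, then $\|N_i^{-1/2}AN_i^{-1/2}\|_2\le1$, and (3.1) gives

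$$|\ell_A(\theta)|\le2\|S_\theta\|_2\|N_i^{1/2}X\|_F\|N_i^{1/2}Y\|_F\le2.04\sqrt\chi,\qquad|q_A|\le2\chi.$$

Since $\rho\sqrt\chi\le1/5$, it follows that $|\ell_A(\theta)+\theta q_A|\le2.5\sqrt\chi$. Applying this to $N_i$ and, after scaling, to $E_i$, we find on the disc $|\theta|\le\rho$ that

$$|\omega_i-1|\le2.5\sqrt\chi\,|\theta|\le\tfrac12,\qquad|c_i|\le5\sqrt\chi\,|\theta|,\qquad|\mathrm{tr}(E_iQ_Y(\theta))|\le2.5s_i\sqrt\chi\,|\theta|.$$

So $R(Q_Y(\theta))$ extends holomorphically near the disc, with $|R|\le25s\chi|\theta|^2$ on it. Also,

$$|\ell_E(\theta)-\ell_E(0)|\le2\|Y^HEX\|_F\,|\theta|^2\le2\min\{\eta,s\chi\}|\theta|^2.\tag{3.6}$$

The right side of (3.2) equals $\ell_E(0)\theta+\theta^2h(\theta)$, where

$$h(\theta):=q_E+\frac{\ell_E(\theta)-\ell_E(0)}{\theta}-\frac{R(Q_Y(\theta))}{\theta^2}.\tag{3.7}$$

The singularity at $0$ is removable, and $|h|\le(2+0.4+25)s\chi\le28s\chi$. For real $\theta\in[-\rho,\rho]$, the left side of (3.2) is at most $3\varepsilon/2$. By (3.5), Lemma 3.4 applies with $\Lambda=28s\chi$ and $\varepsilon_0=3\varepsilon/2$. It gives

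$$|\ell_E(0)|\le2\sqrt{42s\chi\varepsilon},\qquad h(t)\le40\sqrt{14}\,\Gamma\le150\Gamma\quad(0\le t\le\rho/4).\tag{3.8}$$

If $\eta>0$, the direction $Y=(I-P)EX/\eta$ has $\ell_E(0)=2\eta$. In all cases, therefore,

$$\eta\le6.5\sqrt{s\chi\varepsilon}=6.5\,\Gamma/\sqrt{1+\chi}.\tag{3.9}$$

*Step 2: choice of the direction.* Let $\zeta>0$, and take $Q=Q_Y(t)$ from Lemma 3.3. Then $\gamma_k\le q_E$, and $|R(Q)|\le K\zeta t^2$ by Lemma 3.1.

Case I: $t\le\rho/4$. Then $t\le1/20$, and (3.6)–(3.9) give

$$q_E\le h(t)+2\eta t+K\zeta\le151\Gamma+K\zeta.$$

Case II: $t>\rho/4$, that is, $1/t<20\sqrt{1+\chi}$. Since $0\preceq S_t\preceq I_p$,

$$|\ell_E(t)|\le2\eta,\qquad\omega_1(Q)=\|N_1^{1/2}Z_t\|_F^2\le(1+t\sqrt\chi)^2.$$

Divide (3.2) by $t^2$ and use (3.3), (3.5) and (3.9) to get

$$\begin{aligned}q_E&\le\Big(\frac1t+\sqrt\chi\Big)^2\varepsilon+\frac{2\eta}t+K\zeta\\&\le441(1+\chi)\varepsilon+260\Gamma+K\zeta\le265\Gamma+K\zeta.\end{aligned}$$

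In both cases $\gamma_k\le265\Gamma+K\zeta$. Letting $\zeta\to0$ proves the theorem. ∎

**Corollary 3.1** *The pattern of every global maximizer of* (1.1) *satisfies*

$$d|\nu|\le\max\{r-2,0\}.$$

*In particular, dominance holds if $r\le d+1$. If $p=1$ and $r\ge2$, a global maximizer belongs to one of the $r-1$ largest eigenvalues in the real case, and to one of the $\lfloor r/2\rfloor$ largest in the complex case.*

*Proof* If the inequality fails, then $k=|\nu|$ satisfies $k\ge1$ and $dk\ge r-1$. Theorem 3.2 gives $\gamma_k\le0$, although exactly $k$ of the differences are positive. The other claims follow from $\alpha_i=\lambda_{i+\nu_i}(E)$. ∎

### 3.3 A starting point strategy

On the sphere, a second argument gives a small constant and describes a better point. It uses the familiar device of moving to the boundary of the semidefinite cone while keeping given traces fixed (see, e.g., [1]).

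**Theorem 3.3** *Let $p=1$, $1\le k\le n$ and $dk\ge r-1$. Then every $P=\mathbf x\mathbf x^H\in\mathscr M$ satisfies*

$$\lambda_k(E(P))\le2\kappa\sqrt{s\,(f^*-f(P))}.$$

*Proof* Assume $\lambda:=\lambda_k(E)>0$, so that $s>0$. Let $\mathscr U$ be spanned by orthonormal eigenvectors for the $k$ largest eigenvalues. Since $\mathbf x^HE\mathbf x=0$, we have $\mathbf x\notin\mathscr U$. The projectors onto lines in $\mathbb F\mathbf x\oplus\mathscr U$ form a compact manifold of dimension $dk$. By Lemma 3.2, it contains a sequence of points $Q\ne P$ along which $\|\mathbf c(Q)\|_2/\delta(Q)\to0$.

Each such $Q$ projects onto a vector $\mathbf z=a\mathbf x+b\mathbf u$, where $\mathbf u\in\mathscr U$ is a unit vector, $a,b\in\mathbb R$, $a^2+b^2=1$ and $b\ne0$. With $G_0:=a(\mathbf x\mathbf u^H+\mathbf u\mathbf x^H)+b\,\mathbf u\mathbf u^H$, we have

$$c_i(Q)=\frac{b\,\mathrm{tr}((N_i-N_1)G_0)}{\|\mathbf z\|_2^2},\qquad\delta(Q)\le\frac{|b|}{\|\mathbf z\|_2},\qquad\|\mathbf z\|_2\le2.$$

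Passing to a convergent subsequence, we obtain $(a,b,\mathbf u)$, possibly with $b=0$, for which $\mathrm{tr}(N_iG_0)$ does not depend on $i$. The matrix $G:=G_0-\mathrm{tr}(N_1G_0)\mathbf x\mathbf x^H$ then satisfies

$$G\ne0,\qquad\mathscr R(G)\subseteq\mathrm{span}\{\mathbf x,\mathbf u\},\qquad\mathrm{tr}(W_iG)=0\quad(i=1,\dots,m).\tag{3.10}$$

As $W_1\succ0$, the matrix $G$ is indefinite.

Extend $f$ by the formula in (1.1) to nonzero positive semidefinite matrices. The extension is invariant under positive scaling. For $\tau>0$, let $T:=\mathbf x\mathbf x^H+\tau\mathbf u\mathbf u^H$. The line $T+\mathbb RG$ meets the semidefinite cone in a bounded segment whose endpoints have rank one. The denominators are constant on this segment, so $f$ is affine there. One endpoint, normalized to trace one, is therefore a point $P_+\in\mathscr M$ with $f(P_+)\ge f(T)$.

Put $e_i=\mathbf u^HE_i\mathbf u$ and $w_i=\mathbf u^HN_i\mathbf u$. Then $\sum_ie_i\ge\lambda$, $0<w_i\le\kappa$ and $|e_i|\le s_i\kappa$. Hence

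$$f(T)-f(P)=\sum_i\frac{\tau e_i}{1+\tau w_i}\ge\tau\lambda-\tau^2s\kappa^2.$$

The choice $\tau=\lambda/(2s\kappa^2)$ gives $f^*-f(P)\ge f(P_+)-f(P)\ge\lambda^2/(4s\kappa^2)$. ∎

When $r\le d+1$, which includes the problem of [15], this step is explicit. Take a dominant unit eigenvector $\mathbf u$ of $E(P)$. Find $G$ in (3.10) from $r$ homogeneous linear equations in $d+2$ real unknowns, and find the endpoints of the segment from a quadratic equation.

The restart in [15, section 3.3] is designed for points at or near a critical point. The present step applies at any point with $\lambda_1(E(P))>0$ and has a guaranteed gain. Since $f$ varies by at most $s$, at most $4\kappa^2s^2/\epsilon^2$ steps lead from any starting point to one with $\lambda_1(E(P))\le\epsilon$.

## 4 Sharpness analysis

We now fix the denominators and a point $P$, and ask which matrices can occur as $E(P)$ at a maximizer. On the compact set $\mathscr K$ of pairs $(Y,t)$, where $Y$ is a direction, $t\ge0$ and $t^2Y^HY\preceq I_p$, define the continuous map

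$$\tilde{\mathbf c}(Y,t):=\big(\ell_{N_i-N_1}(t)+t\,q_{N_i-N_1}\big)_{i=1}^m.$$

By (3.3), $\mathbf c(Q_Y(t))=t\,\tilde{\mathbf c}(Y,t)$. The following lemma uses the classical penalty argument of Finsler and Debreu [4]. The point is that the penalty can be built from the given denominators.

**Lemma 4.1** *Let $A\in\mathbb H_n$ commute with $P$, and let $\mathrm{tr}(AP)=0$.*

*(i) If $q_A<0$ at every zero of $\tilde{\mathbf c}$ in $\mathscr K$, then there are numerators for which $E(P)=A$ and $P$ is the unique global maximizer.*

*(ii) If $q_A<0$ at every zero with $t=0$, then there are numerators for which $E(P)=A$ and $P$ is a strict local maximizer.*

*Proof* In case (i), $\tilde{\mathbf c}$ has no zero on the compact subset of $\mathscr K$ where $q_A\ge0$. So $q_A<\tau\|\tilde{\mathbf c}\|_2^2$ on $\mathscr K$ for some $\tau>0$. In case (ii), compactness gives the same conclusion on $\mathscr K\cap\{t\le t_0\}$ for some $t_0>0$. Set

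$$E_i:=\tau\kappa(N_i-N_1)\quad(i\ge2),\qquad E_1:=A-\sum_{i\ge2}E_i,\qquad B_i:=\mathrm{tr}(W_iP)E_i.$$

All $\phi_i(P)$ vanish, so this agrees with the earlier definition of $E_i$, and $E(P)=A$. Since $c_1=0$ and $\omega_i\le\kappa$,

$$R(Q)=\tau\kappa\sum_i\frac{c_i(Q)^2}{\omega_i(Q)}\ge\tau\|\mathbf c(Q)\|_2^2.$$

For $Q=Q_Y(t)$ with $t>0$, and $t\le t_0$ in case (ii), identity (3.2) gives

$$\omega_1(Q)(f(Q)-f(P))\le t^2\big(q_A-\tau\|\tilde{\mathbf c}(Y,t)\|_2^2\big)<0.\qquad∎$$

**Theorem 4.1** *Fix $\mathbb F,n,p,m$ and integers $0\le\nu_1\le\dots\le\nu_p\le n-p$.*

*(i) Some problem* (1.1) *has a global maximizer with pattern $\nu$ if and only if $d|\nu|\le\max\{m-2,0\}$.*

*(ii) Some problem* (1.1) *has a local maximizer with pattern $\nu$ if and only if $d|\nu|\le m-1$.*

*The maximizer can be taken unique in (i) and strict in (ii), with all eigenvalues of $E(P)$ simple.*

*Proof* Necessity follows from Corollary 3.1, Theorem 3.1 and $r\le m$.

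For sufficiency, take a diagonal matrix $A$ with strictly decreasing entries. Let $\mathbf x_i$ be the coordinate vector in position $i+\nu_i$, and let $\mathbf y_1,\dots,\mathbf y_{n-p}$ be the remaining coordinate vectors in order. Put $P=\sum_i\mathbf x_i\mathbf x_i^H$, and shift $A$ so that $\mathrm{tr}(AP)=0$.

Let $W_1=I$. For each pair $(i,j)$ with $j\le\nu_i$, include the denominator

$$I+\tfrac12(\mathbf y_j\mathbf x_i^H+\mathbf x_i\mathbf y_j^H),$$

and, if $\mathbb F=\mathbb C$, also $I+\frac{\sqrt{-1}}2(\mathbf y_j\mathbf x_i^H-\mathbf x_i\mathbf y_j^H)$. These are $d|\nu|+1$ positive definite matrices. The equation $\tilde{\mathbf c}(Y,0)=\mathbf 0$ forces $\xi_{ji}=0$ for $j\le\nu_i$, and then $q_A<0$ by (3.4). After padding the list to length $m$ with copies of $I$, Lemma 4.1(ii) proves (ii).

For (i) with $\nu\ne0$, include the further denominator $2I-P$ before padding. Its component of $\mathbf c(Q)$ is $\delta(Q)^2/p$. Thus $\tilde{\mathbf c}$ has no zero with $t>0$, and Lemma 4.1(i) applies. If $\nu=0$, then $q_A<0$ for every direction, and no further denominator is needed. ∎

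Theorem 4.1 uses specially chosen denominators. We next show that dominance can fail for *every* family of denominators not covered by Corollary 3.1. The complex case of the following lemma is essentially due to Li and Poon [7]; we include a proof for both fields.

**Lemma 4.2** *Let $\mathscr W\subseteq\mathbb H_n$ be a real subspace of dimension $d+2$ containing a positive definite matrix. Then compression to some two-dimensional subspace of $\mathbb F^n$ is injective on $\mathscr W$.*

*Proof* The case $n=2$ is trivial. By induction it suffices, for $n\ge3$, to find a hyperplane with injective compression. Consider the semialgebraic set of pairs $(\mathbb RW,\mathbb F\mathbf v)$ such that $W\in\mathscr W\setminus\{0\}$, $\mathbf v\neq\mathbf 0$, and $W$ compresses to zero on $\mathbf v^\perp$.

For such a pair, $W=\mathbf v\mathbf y^H+\mathbf y\mathbf v^H$ for some $\mathbf y$. So $W$ is singular and $\mathbf v\in\mathscr R(W)$. The determinant does not vanish identically on $\mathscr W$. Hence the possible lines $\mathbb RW$ form a set of dimension at most $d$.

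Now fix $W$. If it has rank one, then $\mathbb F\mathbf v$ is determined. If it has rank two, the possible $\mathbb F\mathbf v$ form a real algebraic subset of the projective line of $\mathscr R(W)$, which is a $d$-sphere. This subset is proper, because the form of $W$ does not vanish identically on $\mathscr R(W)$. Its dimension is therefore at most $d-1$.

The dimension of a semialgebraic set is at most that of its projection plus the largest dimension of a fiber [2]. The set of pairs thus has dimension at most $2d-1<d(n-1)$. Consequently some line $\mathbb F\mathbf v$ occurs in no pair. ∎

**Theorem 4.2** *Fix positive definite $W_1,\dots,W_m\in\mathbb H_n$ and $1\le p<n$. Every global maximizer has pattern $0$ for every choice of $B_1,\dots,B_m\in\mathbb H_n$ if and only if $r\le d+1$. If $r\ge d+2$, there are numerators for which the global maximizer is unique and has nonzero pattern.*

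*Proof* By Corollary 3.1, only the last claim needs proof. Choose a $(d+2)$-dimensional subspace $\mathscr W$ of $\mathrm{span}_{\mathbb R}\{W_i\}$ containing $W_1$. Let $\mathscr V$ be a $(p+1)$-dimensional subspace containing the plane given by Lemma 4.2. Write $W_{\mathscr V}$ for the compression of $W$ to $\mathscr V$, and put

$$\widehat W:=\mathrm{tr}(W_{\mathscr V})I_{\mathscr V}-W_{\mathscr V}.$$

Since $\mathrm{tr}\,\widehat W=p\,\mathrm{tr}\,W_{\mathscr V}$, the map $W\mapsto\widehat W$ is injective on $\mathscr W$. Also $\widehat W_1\succ0$. A second application of Lemma 4.2 gives a plane $\mathscr T\subseteq\mathscr V$ such that the compressions of the matrices $\widehat W$, $W\in\mathscr W$, exhaust the Hermitian forms on $\mathscr T$.

Let $\mathbf x,\mathbf y$ be an orthonormal basis of $\mathscr T$. Put $\mathscr S:=\mathscr V\cap\mathscr T^\perp$ and $P:=P_{\mathscr S}+\mathbf x\mathbf x^H$. Choose orthonormal bases of $\mathscr R(P)$ and $\mathrm{Ker}(P)$ with $\mathbf x_p=\mathbf x$ and $\mathbf y_1=\mathbf y$, and write $\xi:=\xi_{1p}$ for the corresponding coordinate of a direction.

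We claim that $\tilde{\mathbf c}(Y,t)\ne\mathbf 0$ whenever $|\xi|=1$. In that case $0\le t\le1$ and $\tilde c_i(Y,t)=\mathrm{tr}((N_i-N_1)\Delta)$, where

$$\Delta:=\sqrt{1-t^2}\,(\xi\mathbf y\mathbf x^H+\bar\xi\mathbf x\mathbf y^H)+t(\mathbf y\mathbf y^H-\mathbf x\mathbf x^H).$$

This matrix is nonzero, has trace zero, and has range in $\mathscr T$. Suppose $\tilde{\mathbf c}(Y,t)=\mathbf 0$, and let $b$ be the common value of $\mathrm{tr}(N_i\Delta)$. Then $\mathrm{tr}(W\Delta)=b\,\mathrm{tr}(WP)$ for all $W\in\mathscr W$. But

$$\mathrm{tr}(W\Delta)=-\mathrm{tr}(\widehat W\Delta),\qquad\mathrm{tr}(WP)=\mathbf y^H\widehat W\mathbf y.$$

By the choice of $\mathscr T$, we get $\Delta+b\,\mathbf y\mathbf y^H=0$. Taking traces gives $b=0$ and then $\Delta=0$, a contradiction.

By compactness there is $\zeta>0$ such that $1-|\xi|^2\ge\zeta$ at all zeros of $\tilde{\mathbf c}$. For $\sigma>1/\zeta$, set

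$$A:=\mathbf y\mathbf y^H+\sigma\Big(P_{\mathscr S}-P_{\mathscr V^\perp}-\frac{p-1}{p}I\Big).$$

This matrix commutes with $P$, and $\mathrm{tr}(AP)=0$. By (3.4), $q_A\le1-\sigma(1-|\xi|^2)$, which is negative at all zeros of $\tilde{\mathbf c}$. Lemma 4.1(i) makes $P$ the unique global maximizer, with $E(P)=A$. Its pattern is nonzero because $\mathbf y^HA\mathbf y-\mathbf x^HA\mathbf x=1$. ∎

We finally return to the form of (1.3). For every $1\le k\le p(n-p)$, Theorem 4.1 with $|\nu|=k$ and $m=dk+2$ gives a global maximizer with $\gamma_k>0$. Hence the hypothesis $dk\ge r-1$ cannot be weakened to $dk\ge r-2$. Two examples deal with the exponent and the factor.

*Example 4.1* Let $p=1$, $C=\mathrm{diag}\{1,-\frac12\}$, $(B_1,W_1)=(-C,I)$ and $(B_2,W_2)=(C,I+C)$. This is an instance of the problem in [15]. With $u=\mathrm{tr}(CP)\in[-\frac12,1]$,

$$f(P)=-\frac{u^2}{1+u},\qquad f^*=0,\qquad E(P)=\big((1+u)^{-2}-1\big)(C-uI).$$

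As $u\uparrow0$, we have $\gamma_1(P)=\mathrm{tr}\,E(P)\sim|u|$ and $\lambda_1(E(P))\sim2|u|$, whereas $f^*-f(P)\sim u^2$. So the exponent $1/2$ in Theorems 3.2 and 3.3 cannot be increased, even if the constant may depend on the instance.

*Example 4.2* For any $p\ge1$ and $\kappa\ge1$, let $m=1$, $n=p+1$, and

$$W_1=\mathrm{diag}\{I_p,\kappa\},\qquad B_1=\mathrm{diag}\{0_p,\kappa\},\qquad P=\mathrm{diag}\{I_p,0\}.$$

Then $s=1$, $\gamma_1(P)=\chi$, $f(P)=0$ and $f^*=\kappa/(p+\kappa-1)$. Therefore

$$\chi(1+\chi)s(f^*-f(P))=\chi^2\frac{p+\kappa}{p+\kappa-1}\le2\gamma_1(P)^2.$$

Any function of $\kappa$ and $p$ that can replace $300\sqrt{\chi(1+\chi)}$ in Theorem 3.2 is thus at least $\sqrt{\chi(1+\chi)/2}$.

## 5 Concluding remarks and future work

We have strengthened the dominance theorem of [15] to an inequality between the Ritz values of $E(P)$ and the optimality gap, valid at every feasible point for any number of real or complex trace ratios. Together with the constructions of section 4, it determines all eigenvalue patterns of global maximizers and all families of denominators that guarantee dominance. In particular, when $r\ge d+2$, there are instances whose global solution is not a fixed point of the self-consistent-field iteration that selects the $p$ largest eigenvalues of (1.2).

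The conditions obtained are necessary and do not certify global optimality; see [15, Example 3.1]. We have not optimized the constant in Theorem 3.2. For $k>1$, the improving direction comes from a parity argument, and computing it efficiently as $r$ grows is a question for future work.
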